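\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\T{\mathbb{T}^{d_1,d_2}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\bK{\boldsymbol{K}}
\def\ii{\mathsf{i}}
\def\dd{\,{\rm d}}

\begin{document}

\title{Rigidity of Multivariate Mat\'ern Random Fields over Product Spaces involving the Hypertorus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multivariate Mat\'ern model of Bachoc, Peron and Porcu, each variable has a smoothness that is a function of the lag on the hypertorus. We ask whether two correlated variables can have smoothness functions that differ by more than a constant. They cannot if one of the two functions is analytic, however weak the correlation. This rigidity holds in a weighted class of smooth functions if and only if the class is quasi-analytic. \\
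For smoothness functions whose spectral coefficients decay like a power or like a stretched exponential, we then determine all the pairs that can be correlated. The coefficients must be comparable, and the two functions must have an explicit order of contact at lag zero.
\end{abstract}

\section{Introduction}

\subsection{Context}

The parsimonious Mat\'ern model of \cite{GKS} gives each variable its own smoothness, and uses the arithmetic mean of two smoothness parameters for their cross covariance. \cite{BPP} carried this construction to $\T\times\R^d$. Here, the hypertorus $\T=\mathbb{S}^{d_1}\times\mathbb{S}^{d_2}$ can index seasons or directions. Their covariance function $\bK$ has entries
\begin{equation}\label{model}
K_{ij}(s,r,h)=\sigma_i\sigma_j\beta_{ij}\frac{\Gamma(\nu_{ij}(s,r))}{\Gamma(\nu_{ij}(s,r)+d/2)}\,\mathcal{M}\big(h;\alpha,\nu_{ij}(s,r)\big),\qquad \nu_{ij}=\frac{\nu_i+\nu_j}{2},
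\end{equation}
for $i,j=1,\ldots,p$. The arguments $s,r\in[-1,1]$ are the dot products on the two spheres, $h$ is the distance in $\R^d$, and $\mathcal{M}(h;\alpha,\nu)=2^{1-\nu}(\alpha h)^\nu\mathcal{K}_\nu(\alpha h)/\Gamma(\nu)$ is the Mat\'ern correlation. The constants $\alpha,\sigma_i$ are positive, $[\beta_{ij}]$ is symmetric with unit diagonal, and the \emph{smoothness functions} $\nu_i:[-1,1]^2\to(0,\infty)$ are continuous. We call $\bK$ \emph{valid} when it is positive definite.

Write $\gamma_i=\nu_i-\nu_i(1,1)$. The Fourier component of the $i$th variable at frequency $\xi\in\R^d$ has correlation $(1+\|\xi\|^2/\alpha^2)^{-\gamma_i(s,r)}$ over the hypertorus. Thus $\gamma_i$ tells how quickly the fine spatial scales of that variable decorrelate from one season, or direction, to another. Valid models are easy to obtain when all the $\gamma_i$ coincide. This paper asks whether there are others: \emph{can two correlated variables have different functions $\gamma_i$?}

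\subsection{Literature}

Theorem 3.6 of \cite{BPP} shows that $\bK$ is valid if $[\beta_{ij}e^{-t\nu_{ij}}]$ is positive definite on $\T$ for every $t\ge0$. It does not say which functions satisfy this hypothesis. A scalar Mat\'ern model whose order depends on the time lag appears in \cite{Stein}; see also \cite{Ma}. For constant smoothness parameters, validity conditions are given by \cite{GKS}, \cite{AGS} and \cite{EPW}. In that setting, any marginal smoothness parameters can be combined with nonzero correlations.

The closest results that we know concern two special cases of our question over Euclidean spaces. The first is $\beta_{12}=1$. The work of \cite{DS} on pseudo-variograms (their Corollaries 2.4 and 3.4) then forces $\gamma_1=\gamma_2$. The second is that of pure powers, $\gamma_i(u)=c_i\|u\|^\tau$, for which $t$ can be removed by scaling. By Corollary 2 and Theorem 2 of \cite{MS}, a nonzero correlation with $c_1\ne c_2$ is impossible for $\tau=2$, and possible for $\tau\le1$ in dimensions one and three. To our knowledge, the question has not been studied for general $\gamma_i$ and $|\beta_{12}|<1$, on any space.

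Our methods come from the theory of large deviations. Exponential tilting and saddle point estimates are classical, and so is the link between tails and matching moments in Linnik's zones of normal convergence \citep{IL}. The separation of small and large jumps, and the scale $t^{1/(2-a)}$ used in Section \ref{sec4}, are found in \cite{Nagaev}. The estimate in Lemma \ref{large}(c) is an analogue of that of \cite{BL}.

\subsection{The Problems, and our Contribution}

The question splits into two problems. \\
{\bf A.} Which regularity assumptions force $\nu_i-\nu_j$ to be constant when $\beta_{ij}\neq0$? \\
{\bf B.} When it is not forced, which pairs $(\nu_i,\nu_j)$ can be used? \\
Our answers are the following. \\
{\bf 1.} We solve Problem A in the classes of functions whose coefficients are summable against $e^{\omega}$, for a concave weight $\omega$. Specifically, \\
{\bf 1.a)} if $\int_1^\infty\omega(x)x^{-2}\dd x=\infty$, the difference is constant as soon as one of the two functions is in the class (Theorem \ref{rigid}); \\
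{\bf 1.b)} if the integral converges, every strictly positive definite $[\beta_{ij}]$ occurs in a valid model from the class in which no difference is constant (Theorem \ref{flex}). \\
{\bf 2.} We solve Problem B, through necessary and sufficient conditions, for coefficients of power or stretched exponential decay (Theorem \ref{exact}). \\

Section \ref{sec2} collects the tools. Section \ref{sec3} proves rigidity, and Section \ref{sec4} describes the models that escape it. All results hold for all positive integers $d,d_1,d_2$.

\section{Background Material}\label{sec2}

We put $n=d_1+d_2$, and $\iota\in\{1,2\}$ labels the two spheres. For $v\in\R^2$ we write $|v|=|v_1|+|v_2|$, and $\cos v$, $\cosh v$ are taken coordinatewise. Angular lags are denoted by $\theta$, so that $(s,r)=\cos\theta$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that inequalities hold in both directions up to such constants.

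\subsection{Background from Harmonic Analysis}

For $k\in\N_0^2$, let $\varphi_k(s,r)$ be the product of the Gegenbauer polynomials of degrees $k_1,k_2$ attached to the two spheres, normalized by $\varphi_k(1,1)=1$. Let $\kappa_k\asymp(1+k_1)^{d_1-1}(1+k_2)^{d_2-1}$ be the dimension of the corresponding space of harmonics. Points of $\T$ are written $x=(x_1,x_2)$ with $x_\iota=(x_{\iota,0},\ldots,x_{\iota,d_\iota})$, and $\mu$ is the uniform probability measure. We identify a continuous $f$ on $[-1,1]^2$ with $x\mapsto f(x_{1,0},x_{2,0})$, and set $\hat f(k)=\int f\varphi_k\dd\mu$. We use three known facts.

\medskip\noindent
(F1) A continuous scalar or symmetric matrix valued $f$ is positive definite on $\T$ if and only if every $\hat f(k)$ is positive semidefinite. In that case $f=\sum_k\kappa_k\hat f(k)\varphi_k$, with absolute and uniform convergence \citep{GMP,BPP}.

\medskip\noindent
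(F2) $\varphi_k(\cos\theta)=\E e^{\ii\theta\cdot Y_k}$, where $Y_k$ is a random vector in $\Z^2$ with independent symmetric coordinates, $|Y_{k,\iota}|\le k_\iota$, and $\E Y_{k,\iota}^2=k_\iota(k_\iota+d_\iota-1)/d_\iota\ge k_\iota^2/n$ \citep[Sections 4.7 and 4.9]{Szego}.

\medskip\noindent
(F3) The numbers $I(k,l,m)=\int\varphi_k\varphi_l\varphi_m\dd\mu$ are nonnegative and satisfy $\sum_m\kappa_mI(k,l,m)=1$. They vanish unless $|k|,|l|,|m|$ satisfy the triangle inequalities \citep[Lecture 5]{Askey}.

\medskip
Let $f_m$, $m\in\Z^2$, be the Fourier coefficients of $f(\cos\theta)$. Since $|\varphi_k|\le1$ and $\varphi_k$ is orthogonal to polynomials of total degree less than $|k|$,
\begin{equation}\label{fourier}
|\hat f(k)|\le\sum_{|m|\ge|k|}|f_m|.
\end{equation}
We write $f\preceq g$ if $\hat f\le\hat g$, and $f\approx g$ if $cg\preceq f\preceq Cg$. Both relations are preserved under multiplication by a positive definite function.

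\subsection{Weighted Classes}

Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$. Then $\omega$ is subadditive and $\omega(x)/x$ is nonincreasing. We define
$$\|f\|_\omega=\sum_k\kappa_k|\hat f(k)|e^{\omega(|k|)},\qquad \A_\omega=\{f:\|f\|_\omega<\infty\}.$$
We call $\omega$ a \emph{weight} if, in addition, $\log x=o(\omega(x))$ at infinity and $\omega(e^u)$ is convex for $u\ge0$. These are the usual conditions of \cite{BMT}. A weight is \emph{quasi-analytic} if
\begin{equation}\label{qa}
\int_1^\infty\frac{\omega(x)}{x^2}\dd x=\infty .
\end{equation}
By (\ref{fourier}), a function that is analytic in a neighborhood of $[-1,1]^2$ lies in $\A_\omega$ for some $\omega(x)=\varepsilon x$, and this weight is quasi-analytic. The Gevrey weights $x^a$, $0<a<1$, are not.

We say that a positive definite $W$ is \emph{$\omega$-moderate} if
$$e^{-\omega(|l|)}W\preceq\varphi_lW\preceq e^{\omega(|l|)}W,\qquad l\in\N_0^2 .$$
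By (F3), $\widehat{\varphi_lW}(k)$ is an average of values $\hat W(m)$ with $||m|-|k||\le|l|$. Hence $W$ is $\omega$-moderate whenever $|\log\hat W(m)-\log\hat W(k)|\le\omega(||m|-|k||)$ for all $k,m$. The product of an $\omega$-moderate function with a positive definite function is again $\omega$-moderate. If $W$ is $\omega$-moderate, $f,q\in\A_\omega$, and $q$ is positive definite with $q(1,1)=1$, then
\begin{equation}\label{moderate}
\pm Wf\preceq\|f\|_\omega W,\qquad W\preceq\|q\|_\omega Wq .
\end{equation}
To see this, expand $f$ and $q$, and note that $\sum_l\kappa_l\hat q(l)e^{-\omega(|l|)}\ge\|q\|_\omega^{-1}$ by Jensen's inequality.

\subsection{Variograms and Admissible Pairs}

A \emph{variogram} is a function $\gamma=\sum_{k\ne0}b_k(1-\varphi_k)$ with $b_k\ge0$ and $\sum b_k<\infty$. For $L\ge1$ and $\lambda\in\R^2$ we put
$$\gamma^L=\sum_{0<|k|\le L}b_k(1-\varphi_k),\qquad \Lambda^L(\lambda)=-\gamma^L(\cosh\lambda)=\sum_{0<|k|\le L}b_k\big(\E\cosh(\lambda\cdot Y_k)-1\big).$$
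The quadratic part of $\Lambda^L$ is $S^L(\lambda)=\frac12\sum_{0<|k|\le L}b_k\E(\lambda\cdot Y_k)^2$. The objects attached to $\gamma_i$ carry the index $i$.

Given variograms $\gamma_1,\gamma_2$, let $\gamma_0=(\gamma_1+\gamma_2)/2$. We call the pair \emph{admissible} if, for some $\beta\in(0,1]$,
\begin{equation}\label{adm}
\beta^2\,\widehat{e^{-t\gamma_0}}(k)^2\le\widehat{e^{-t\gamma_1}}(k)\,\widehat{e^{-t\gamma_2}}(k),\qquad t\ge0,\ k\in\N_0^2 .
\end{equation}
The next statement reduces our question to this inequality. The sufficiency in (i) is due to \cite{BPP}.

\begin{proposition}\label{reduce}
(i) The model (\ref{model}) is valid if and only if, for all $t\ge0$, the function $[\beta_{ij}e^{-t(\gamma_i+\gamma_j)/2}]$ is positive definite on $\T$. \\
(ii) In a valid model, every $\gamma_i$ is a variogram, and $(\gamma_i,\gamma_j)$ is admissible whenever $\beta_{ij}\ne0$. Conversely, variograms $\gamma_1,\ldots,\gamma_p$ give a valid model if $\beta_{ij}=0$ for the inadmissible pairs and $|\beta_{ij}|$ is small enough for the other pairs $i\ne j$. \\
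(iii) An admissible pair satisfies $b_{1,k}\asymp b_{2,k}$.
\end{proposition}
{\bf Proof.} As a function on $\R^d$, $K_{ij}$ has the continuous spectral density
$$\sigma_i\sigma_j\pi^{-d/2}(\alpha^2+\|\xi\|^2)^{-d/2}\beta_{ij}e^{-t\nu_{ij}(s,r)},\qquad t=\log(1+\|\xi\|^2/\alpha^2).$$
Fix finitely many points of $\T$ and apply the theorem of \cite{Cramer}. Removing the positive factors $\sigma_ie^{-t\nu_i(1,1)/2}$ from the rows and columns gives (i).

In a valid model and for $k\neq0$, we have $b_{i,k}:=-\kappa_k\hat\gamma_i(k)=\lim_{t\to0}t^{-1}\kappa_k\widehat{e^{-t\gamma_i}}(k)\ge0$. So (F1), applied to $\hat\gamma_i(0)-\gamma_i$, shows that $\gamma_i$ is a variogram. The $2\times2$ minors of the coefficient matrices give (\ref{adm}). The converse follows by diagonal dominance, after the nonzero diagonal entries of these matrices are scaled to one.

Finally, divide (\ref{adm}) by $t^2$ and let $t\to0$. This gives $\beta^2(b_{1,k}+b_{2,k})^2\le4b_{1,k}b_{2,k}$, and (iii) follows. \hfill$\Box$

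\section{Theoretical Results}\label{sec3}

Our first result shows that the more regular one smoothness function is, the more closely the other must follow it. No regularity is assumed for the second function, and $\beta_{12}$ may be arbitrarily small.

\begin{theorem}\label{rigid}
Let the model (\ref{model}) be valid, with $\beta_{12}\ne0$, and let $\omega$ be a weight. \\
(i) If $\sum_kb_{1,k}|k|^2<\infty$, then $(\gamma_1-\gamma_2)(\cos\theta)=o(|\theta|^2)$ as $\theta\to0$. \\
(ii) If $\nu_1\in\A_\omega$, then $\nu_2\in\A_\omega$. If, moreover, $(\gamma_1-\gamma_2)(\cos\theta)$ has a zero of finite order $N$ at $\theta=0$, then
$$\omega(x)=O\big(x^{(2N-4)/(2N-3)}\big),\qquad x\to\infty .$$
(iii) If $\nu_1\in\A_\omega$ and $\omega$ is quasi-analytic, then $\nu_1-\nu_2$ is constant.
\end{theorem}

The proof rests on a quantitative form of the following observation. Suppose that the $\gamma_i$ are polynomials, and write $\Lambda_i(\lambda)=-\gamma_i(\cosh\lambda)$. The Cauchy--Schwarz inequality at imaginary lags gives, as $t\to\infty$,
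$$\Lambda_1(\lambda)+\Lambda_2(\lambda)\le\Lambda_1(\lambda+y)+\Lambda_2(\lambda-y).$$
Equality holds at $y=0$, so that $\nabla\Lambda_1=\nabla\Lambda_2$. In general, $\gamma_i$ is not defined at imaginary lags, and we have to truncate.

\begin{lemma}\label{tilt}
Let $\gamma_1,\gamma_2$ satisfy (\ref{adm}), and put $b_k^+=b_{1,k}+b_{2,k}$. Suppose that $L,H\ge1$ and $\ell,U>0$ satisfy
$$\sum_{|k|\le L}b_k^+|k|^2e^{2\ell|k|}\le U,\qquad e^{7H^2}\sum_{|k|>L}b_k^+\le\ell^2U .$$
Then $|\Lambda_1^L(\lambda)-\Lambda_2^L(\lambda)|\le(5-2\log\beta)\,\ell^2U/H$ for $|\lambda|\le\ell$.
\end{lemma}
{\bf Proof.} Take $t=H^2/(\ell^2U)$, so that $\varepsilon:=t\sum_{|k|>L}b_k^+\le H^2e^{-7H^2}\le e^{-6H^2}$. For $i=0,1,2$, let $P_i$ and $Q_i$ be the Fourier coefficients of $e^{-t\gamma_i(\cos\theta)}$ and $e^{-t\gamma_i^L(\cos\theta)}$. By (F2), these are probability distributions on $\Z^2$. The bivariate kernel behind (\ref{adm}) stays positive definite on a product of two great circles, so $\beta^2P_0^2\le P_1P_2$ pointwise. Also, $P_i$ is the convolution of $Q_i$ with a distribution that has mass at least $e^{-\varepsilon}$ at the origin. Hence $P_i-e^{-\varepsilon}Q_i$ is nonnegative, with total mass at most $\varepsilon$.

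Fix $v$ with $|v|=1$, and put $X(m)=v\cdot m$ and
$$F_i(u)=t\Lambda_i^L(uv)=\log\sum_me^{uX(m)}Q_i(m).$$
Then $F_i\ge0$, $F_i(0)=F_i'(0)=0$, and $0\le F_i''\le tU=H^2/\ell^2$ on $[-2\ell,2\ell]$. Let $|u|\le\ell$. Under the distribution $e^{uX-F_0(u)}Q_0$, both the absolute value of the mean of $X$ and its standard deviation are at most $H^2/\ell$. By Chebyshev's inequality, the set $D=\{|X|\le3H^2/\ell\}$ satisfies
$$\sum_De^{uX}P_0\ge\frac{3}{4e}\,e^{F_0(u)} .$$
On the other hand, for $|u'|\le2\ell$,
$$\sum_De^{u'X}P_i\le e^{F_i(u')}+\varepsilon e^{6H^2}\le2e^{F_i(u')} .$$
Let $y=\pm\ell/H$. The Cauchy--Schwarz inequality, Taylor's formula and the identity $F_1+F_2=2F_0$ give
\begin{align*}
\Big(\frac{3\beta}{4e}\Big)^2e^{2F_0(u)}&\le\sum_De^{(u+y)X}P_1\sum_De^{(u-y)X}P_2\\
&\le4\exp\big\{2F_0(u)+y\,(F_1'-F_2')(u)+1\big\}.
\end{align*}
Using both signs of $y$, we get $|F_1'-F_2'|\le(5-2\log\beta)H/\ell$ on $[-\ell,\ell]$. It remains to integrate and to divide by $t$. \hfill$\Box$

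\medskip\noindent
{\bf Proof of Theorem \ref{rigid}.} By Proposition \ref{reduce}, the pair is admissible and $b_k^+\le Cb_{1,k}$. This proves the first claim in (ii).

(i) Take $\ell=1/L$ and $U=1+e^2\sum b_k^+|k|^2$. Since $\sum_{|k|>L}b_k^+=o(L^{-2})$, Lemma \ref{tilt} applies with some $H\to\infty$ as $L\to\infty$. Thus $L^2(\Lambda_1^L-\Lambda_2^L)(v/L)\to0$ for $|v|\le1$. By dominated convergence, $L^2\Lambda_i^L(v/L)\to S_i^\infty(v)$ and $\gamma_i(\cos\theta)=S_i^\infty(\theta)+o(|\theta|^2)$. Hence $S_1^\infty=S_2^\infty$, and (i) follows.

(ii) For $|v|=1$ and integers $M\ge1$, put
\begin{equation}\label{moments}
T_M(v)=\frac1{M!}\sum_k(b_{1,k}-b_{2,k})\E(v\cdot Y_k)^M .
\end{equation}
Up to sign, these are the Taylor coefficients of $u\mapsto(\gamma_1-\gamma_2)(\cos uv)$. So $T_M=0$ for $M<N$, and we may fix $v$ with $T_N(v)\ne0$.

Take $\ell=\delta\omega(L)/L$ with $0<\delta\le1/4$. By concavity, $2\ell|k|\le\omega(|k|)/2$ for $|k|\le L$. Moreover, $\sum_kb_k^+|k|^Me^{\omega(|k|)/2}<\infty$ for every $M$. We can therefore take $U$ independent of $L$. We have $\sum_{|k|>L}b_k^+\le Ce^{-\omega(L)}$ and $\log(1/\ell)=o(\omega(L))$. Hence Lemma \ref{tilt} applies with $H^2=\omega(L)/8$ for large $L$. Taylor's formula gives
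$$(\Lambda_1^L-\Lambda_2^L)(\ell v)=T_N(v)\ell^N+O(\ell^{N+1})+O(e^{-\omega(L)/2}),$$
where the last term accounts for the indices $|k|>L$ in (\ref{moments}). The implied constants do not depend on $\delta$ or $L$. Since $\ell\le\delta\omega(1)$, we can fix $\delta$ so small that the right hand side has modulus at least $|T_N(v)|\ell^N/2$ for large $L$. The lemma now yields $\ell^{N-2}\le C\omega(L)^{-1/2}$, that is, $\omega(L)^{2N-3}\le CL^{2N-4}$.

(iii) The bound in (ii) contradicts (\ref{qa}). So, for each $v$ with $|v|=1$, all derivatives of $f(u)=(\gamma_1-\gamma_2)(\cos uv)$ vanish at zero. Further, $|f^{(j)}|\le CM_j$ on $\R$, where the sequence $M_j=\sup_{y\ge0}y^je^{-\omega(y)}$ is log-convex with $M_0=1$. By the Denjoy--Carleman theorem \citep[Theorem 19.11]{Rudin}, such a function vanishes identically if
$$\int_1^\infty\sup_{j\ge0}\big(j\log x-\log M_j\big)\frac{{\rm d}x}{x^2}=\infty .$$
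To verify this, let $\rho\ge0$ be a subgradient of $\omega(e^u)$ at $u=\log x>0$, and let $j=\lfloor\rho\rfloor$. For $y\ge1$,
$$j\log y-\omega(y)\le j\log x-\omega(x)+(\rho-j)\log(x/y)\le j\log x-\omega(x)+\log x .$$
The values $y<1$ increase the supremum by at most $\omega(1)$. So $j\log x-\log M_j\ge\omega(x)-\log x-\omega(1)$, and the integral diverges by (\ref{qa}). Hence $\gamma_1=\gamma_2$. \hfill$\Box$

\medskip
Applying (iii) along the edges of a graph, and then Proposition \ref{reduce}, we obtain a full description of the analytic models.

\begin{corollary}
Suppose that the graph with edges $\{i,j\}$, $\beta_{ij}\neq0$, is connected. Suppose also that one of the $\nu_i$ is analytic or, more generally, lies in $\A_\omega$ for a quasi-analytic weight. Then (\ref{model}) is valid if and only if $[\beta_{ij}]$ is positive semidefinite and $\nu_i=c_i+\gamma$ for all $i$, with positive constants $c_i$ and a single variogram $\gamma$.
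\end{corollary}

\section{Evading Rigidity}\label{sec4}

\subsection{Classes that are not Quasi-Analytic}

Condition (\ref{qa}) cannot be weakened, even when the variables are strongly correlated.

\begin{theorem}\label{flex}
Let $\omega$ be a weight that is not quasi-analytic. Let $[\beta_{ij}]$ be a strictly positive definite matrix with unit diagonal, and let $c_1,\ldots,c_p>0$. There exist $\nu_1,\ldots,\nu_p\in\A_\omega$, with $\nu_i(1,1)=c_i$, such that (\ref{model}) is valid and $\nu_i-\nu_j$ is nonconstant for all $i\ne j$.
\end{theorem}
{\bf Proof.} Let $\B$ be the Banach algebra of $2\pi$-periodic functions on $\R^2$ with norm $\|f\|_\B=\sum_m|f_m|e^{3\omega(|m|)}$. Because the integral in (\ref{qa}) converges, $\B$ has two classical properties \citep{Domar}. It contains nonzero functions with arbitrarily small support. Its characters are the point evaluations, so the spectral radius formula gives
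\begin{equation}\label{radius}
\lim_{t\to\infty}t^{-1}\log\|e^{-tf}\|_\B=-\min f\qquad\text{for real }f\in\B .
\end{equation}
Elements of $\B$ that are even in each variable are functions of $(s,r)$. By (\ref{fourier}), they satisfy $\|f\|_{2\omega}\le C\|f\|_\B$.

By translating, taking a squared modulus and symmetrizing, we find $\psi\in\B$ that is nonnegative, even in each variable, positive at $0$, and supported in $\{|\theta|\le1\}$ modulo $2\pi$. Put $\chi(\theta)=\psi(\theta_1+\pi,\theta_2+\pi)$, so that $\psi\chi=0$. Let $g=2-s-r$, and define $w$ by $\hat w(k)=e^{-2\omega(|k|)}$. For $\varepsilon\ge0$, the function
$$\gamma_{(\varepsilon)}=w(1,1)-w+g+\varepsilon\chi$$
is nonnegative, vanishes at $(s,r)=(1,1)$, and lies in $\A_\omega$. We claim that, as $\varepsilon\to0$,
\begin{equation}\label{uniform}
\widehat{e^{-t\gamma_{(\varepsilon)}}}(k)=\big(1+O(\varepsilon)\big)\,\widehat{e^{-t\gamma_{(0)}}}(k)\qquad\text{uniformly in }t>0\text{ and }k .
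\end{equation}

Put $W=e^{tw}-1$, $q=e^{-tg}$ and $D=q(e^{-t\varepsilon\chi}-1)$. Then
$$e^{-t\gamma_{(\varepsilon)}}=e^{-tw(1,1)}(1+W)(q+D).$$
The function $W$ is the product of $w$ with a positive definite function, so it is $2\omega$-moderate. Also, $\pm D\preceq\|D\|_{2\omega}w\preceq t^{-1}\|D\|_{2\omega}W$. By (\ref{moderate}),
\begin{equation}\label{relative}
\pm(1+W)D\preceq(1+t^{-1})\|D\|_{2\omega}\|q\|_{2\omega}\,(1+W)q .
\end{equation}
Let $4\delta=\min(g+\psi)$, which is positive. We have $q\chi=e^{-t(g+\psi)}\chi$. So (\ref{radius}) gives $\|q\|_\B\le Ce^{\delta t}$ and $\|q\chi\|_\B\le Ce^{-3\delta t}$. If $\varepsilon\|\chi\|_\B\le\delta$, the exponential series gives $\|D\|_\B\le t\varepsilon e^{\delta t}\|q\chi\|_\B$. The scalar factor in (\ref{relative}) is then at most $C\varepsilon(1+t)e^{-\delta t}$, and (\ref{uniform}) follows.

Take $\nu_i=c_i+\gamma_{(i\varepsilon)}$. The $k$th coefficient of the matrix function in Proposition \ref{reduce}(i) is a nonnegative multiple of $[\beta_{ij}(1+O(\varepsilon))]$. For small $\varepsilon>0$, it is positive semidefinite for all $t$ and $k$. \hfill$\Box$

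\subsection{A Characterization of the Admissible Pairs}

We now consider variograms whose coefficients satisfy
\begin{equation}\label{regular}
b_k\asymp\kappa_k(1+|k|)^{-n-\tau}e^{-\zeta|k|^a},\qquad k\ne0 .
\end{equation}
In the \emph{power case}, $\zeta=0$ and $\tau>0$. In the \emph{Gevrey case}, $\zeta>0$, $0<a<1$ and $\tau\in\R$.

\begin{theorem}\label{exact}
Let $\gamma_1$ satisfy (\ref{regular}), and let $\gamma_2$ be any variogram. The pair is admissible if and only if $b_{2,k}\asymp b_{1,k}$ and, as $\theta\to0$,
\begin{equation}\label{contact}
\frac{\gamma_2(\cos\theta)}{\gamma_1(\cos\theta)}-1=
\begin{cases}
O(1)&\text{in the power case with }\tau<2,\\
O\big((\log\log|\theta|^{-1})^{-1/2}\big)&\text{in the power case with }\tau=2,\\
o(1)&\text{in the power case with }\tau>2,\\
O\big(|\theta|^{a/(2-2a)}\big)&\text{in the Gevrey case.}
\end{cases}
\end{equation}
\end{theorem}

The first line of (\ref{contact}) follows from $b_{2,k}\asymp b_{1,k}$, so it imposes nothing further. The last line describes a staircase, because Taylor terms of odd order vanish. For $a\le4/5$, only the terms of order two must agree. For $4/5<a\le8/9$, those of order four must agree too. Further steps occur at $12/13,16/17,\ldots$, and accumulate at the analytic case $a=1$. The exponent in Theorem \ref{rigid}(ii) is thus optimal for every even $N\ge4$: take $a=(2N-4)/(2N-3)$ and $\gamma_2=\gamma_1+\varepsilon(1-s)^{N/2}$ with $\varepsilon$ small.

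\medskip
The proof needs three estimates and two lemmas, in which $\gamma$ is a fixed variogram satisfying (\ref{regular}). For $x\ge1$, let $V(x)=x^{2-\tau}$ in the power case with $\tau<2$, let $V(x)=1+\log x$ in the power case with $\tau=2$, and let $V(x)=1$ otherwise. Summing (\ref{regular}) over the sets on which $|k|$ is constant gives
$$\sum_{|k|\le x}b_kk_\iota^2\asymp V(x),\qquad x^2\sum_{|k|>x}b_k\le CV(x).$$
Let $\theta\in[0,\pi]^2$. By (F2), $1-\varphi_k(\cos\theta)\ge c\sum_\iota k_\iota^2\theta_\iota^2$ when $k\cdot\theta\le\pi$, and $1-\varphi_k(\cos\theta)\le2\min(1,|k|^2|\theta|^2)$ for all $k$. Hence, for $1\le L\le\infty$ and $x=\min(L,\max(1,|\theta|^{-1}))$,
\begin{equation}\label{E1}
\gamma^L(\cos\theta)\asymp|\theta|^2V(x)\asymp\sum_{|k|\le L}b_k\min(1,|k|^2|\theta|^2).
\end{equation}
For $t>0$ and $1\le L<\infty$, we write from now on
$$q=e^{-t\gamma^L},\qquad R=\sqrt{tV(L)} .$$
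There is $\eta\in(0,1]$ such that $V(L)/V(x)\le(L/x)^{2-\eta}$ for $1\le x\le L$. So (\ref{E1}) implies
\begin{equation}\label{E2}
t\gamma^L(\cos\theta)\ge c\min\big\{(R|\theta|)^2,(R|\theta|)^\eta\big\}\qquad\text{if }R\ge L .
\end{equation}
Finally, let $\lambda=\sqrt n(\ell,\ell)$. By (F2) and the convexity of $\cosh\sqrt{\cdot}$, we have $e^{\ell|k|}\le4\varphi_k(\cosh\lambda)$. Therefore, for a constant $C_1$,
\begin{equation}\label{E3}
\sum_k\kappa_k\hat q(k)e^{\ell|k|}\le4e^{t\Lambda^L(\lambda)}\le4e^{C_1R^2\ell^2},\qquad0\le\ell\le1/L .
\end{equation}

The first lemma replaces the high degrees of $\gamma$ by a factor $W$ that depends only on the right hand side of (\ref{regular}). Define $w$ by $\hat w(k)=(1+|k|)^{-n-\tau}e^{-\zeta|k|^a}$, and let $w^>$ be the part of its expansion with $|k|>L$. For $t\ge1$ we choose, in the power case,
$$L=t^{1/\tau},\qquad\hat W(k)=L^{-n}(1+|k|/L)^{-n-\tau},\qquad\omega(x)=(n+\tau)\log(1+x/L),$$
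and, in the Gevrey case,
$$L=t^{(1-a)/4},\qquad W=w\,(1+tw^>),\qquad\omega(x)=(\zeta+|n+\tau|/a)\,x^a .$$
In both cases $W$ is $\omega$-moderate.

\begin{lemma}\label{large}
(a) $e^{-t\gamma}\approx1+tw$, uniformly for $t$ in any bounded subset of $[0,\infty)$. \\
(b) $e^{-t\gamma}\approx Wq$, uniformly for $t\ge1$. \\
(c) In the power case with $\tau<2$, $e^{-t\gamma}\approx W$, uniformly for $t\ge1$.
\end{lemma}
{\bf Proof.} For positive definite $f$, we have $\widehat{f^2}(k)=\sum_{l,m}\kappa_l\kappa_m\hat f(l)\hat f(m)I(k,l,m)$. By symmetry and (F3),
\begin{align}
\widehat{f^2}(k)&\le2\sum_l\kappa_l\hat f(l)\max\big\{\hat f(m):|m|\ge|l|,\ ||m|-|k||\le|l|\big\},\label{sq1}\\
\widehat{f^2}(k)&\le2\max_m\hat f(m)\sum_{|l|\ge|k|/2}\kappa_l\hat f(l).\label{sq2}
\end{align}
The indices in (\ref{sq1}) satisfy $|m|\ge|k|/2$. In the power case $W(1,1)\le C$, so we get $W^2\preceq CW$. For $t=1$, this reads $w^2\preceq Cw$. In the Gevrey case, the same indices satisfy $|k|^a\le(|m|+|l|)^a\le|m|^a+a|l|^a$, whence
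$$\hat w(m)\le(1+|l|)^{|n+\tau|}e^{a\zeta|l|^a}\hat w(k).$$
As $a<1$, (\ref{sq1}) gives $w^2\preceq Cw$ again, and also $(w^>)^2\preceq Ce^{-cL^a}w\preceq Ct^{-2}w$.

(a) We have $-\gamma=B-B(1,1)$, where $B=1+\sum_{k\ne0}b_k\varphi_k\approx w$. Expand $e^{tB}$ and use $w^2\preceq Cw$.

(b) Let $G=t\sum_{|k|>L}b_k\varphi_k$. Then $G(1,1)\le C$, so that $e^{-t\gamma}\approx e^Gq$.

In the Gevrey case, $G\approx tw^>$ and $G^2\preceq Cw$. Hence $wG^{2j}\preceq C^jw$ and $wG^{2j+1}\preceq C^jwG$, which gives $we^G\approx w(1+G)\approx W$. By (a), $e^{-\gamma}\approx w\approx w^2\approx we^{-\gamma}$. Multiplying by $e^{-(t-1)\gamma}$, we obtain $e^{-t\gamma}\approx we^{-t\gamma}\approx Wq$.

In the power case, $\hat G(k)\asymp\hat W(k)$ for $|k|>L$. For $|k|\le L$, (F3) gives
$$\widehat{G^2}(k)\ge\sum_{2L<|l|\le4L}\kappa_l\hat G(l)\min_{L<|m|\le5L}\hat G(m)\ge cL^{-n}.$$
Together with $W^2\preceq CW$, this shows that $e^G\approx1+W$. It remains to prove $q\preceq CWq$. Let $t_1=L^2/V(L)\le t$ and $f=e^{-t_1\gamma^L/2}$. At time $t_1$ we have $R=L$. So (\ref{E2}) gives $\hat f\le\int f\dd\mu\le CL^{-n}$. By (\ref{sq2}) and (\ref{E3}), $\widehat{f^2}(k)\le CL^{-n}e^{-|k|/(2L)}$, and so $f^2\preceq CW$. By (\ref{E3}) again, $\|f^2\|_\omega\le C$, and (\ref{moderate}) gives $Wf^2\approx W$. Hence $f^2\preceq CWf^2$. Multiplying by $e^{-(t-t_1)\gamma^L}$ finishes the proof of (b).

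(c) Here $t_1=t$, so $Wq=Wf^2\approx W$. \hfill$\Box$

\medskip
The second lemma is a saddle point estimate for the low degrees. It makes no assumption on the relative sizes of $k_1$ and $k_2$.

\begin{lemma}\label{saddle}
Consider a sequence of values of $t>0$, $L\ge1$, $\lambda\in\R^2$ and $k\in\N_0^2$ along which
$$L/R\to0,\qquad L|\lambda|\to0,\qquad k-t\nabla\Lambda^L(\lambda)=O(R).$$
Then, from some term on, $\hat q(k)\asymp R^{-n}\exp\{t\Lambda^L(\lambda)-k\cdot\lambda\}$.
\end{lemma}
{\bf Proof.} The function $Z_k(x)=\prod_\iota(x_{\iota,0}+\ii x_{\iota,1})^{k_\iota}$ is a product of spherical harmonics, equal to $1$ at the poles. Its average over the orthogonal maps that fix the poles is therefore $\varphi_k$, and $\hat q(k)=\int qZ_k\dd\mu$. Rotating the first two coordinates of $x_\iota$ by an angle $\phi_\iota$, we get
$$\hat q(k)=e^{\ii k\cdot\phi}\int q(z)Z_k(x)\dd\mu(x),\qquad z_\iota=x_{\iota,0}\cos\phi_\iota-x_{\iota,1}\sin\phi_\iota .$$
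Since $q$ is entire, this identity extends to complex $\phi$. We shall take $\phi=\ii\lambda$.

Write $x_{\iota,0}=\cos\theta_\iota$ and $x_{\iota,1}=\xi_\iota\sin\theta_\iota$, with $|\xi_\iota|\le1$. For fixed $\xi$, the function $\varphi_l(z)$ is a trigonometric polynomial in $(\theta,\phi)$. It has degree at most $|l|$ in each variable and is bounded by $1$ for real arguments. Let $F_l(\theta,\lambda)$ be its value at $\phi=\ii\lambda$. By Bernstein's inequality, the derivatives of $F_l$ of order $j$ are bounded by $|l|^je^{|l||\lambda|}$. Also,
$$F_l(\theta,0)=\varphi_l(\cos\theta),\quad F_l(0,\lambda)=\varphi_l(\cosh\lambda),\quad\partial_{\theta_\iota}F_l(0,\lambda)=-\ii\xi_\iota\partial_{\lambda_\iota}F_l(0,\lambda).$$
Define $E_l$ by
$$F_l(\theta,\lambda)=F_l(0,\lambda)+\theta\cdot\nabla_\theta F_l(0,\lambda)+\varphi_l(\cos\theta)-1+E_l .$$
Then $E_l$ vanishes at $\lambda=0$, and vanishes to second order at $\theta=0$. So $|E_l|\le C|l|^3|\lambda||\theta|^2$ when $|l||\lambda|\le1$. The term that is linear in $\theta$ is purely imaginary, so we also have $|{\rm Re}\,E_l|\le C|l||\lambda|$. Summing over $|l|\le L$ and using (\ref{E1}), we obtain
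\begin{gather*}
-t\gamma^L(z)=t\Lambda^L(\lambda)-\ii t\sum_\iota\xi_\iota\theta_\iota\partial_\iota\Lambda^L(\lambda)-t\gamma^L(\cos\theta)+E,\\
|E|\le CL|\lambda|R^2|\theta|^2,\qquad|{\rm Re}\,E|\le CL|\lambda|\,t\gamma^L(\cos\theta).
\end{gather*}

Now put $x_\iota=(\cos\theta_\iota,\sin\theta_\iota\,y_\iota/\|y_\iota\|)$, where $y_\iota\in\R^{d_\iota}$ and $\theta_\iota=\|y_\iota\|/R<\pi$. Then $\xi_\iota\theta_\iota=y_{\iota,1}/R$, and $R^n{\rm d}\mu=c_0\prod_\iota(\sin\theta_\iota/\theta_\iota)^{d_\iota-1}{\rm d}y$ for a constant $c_0>0$. Since $|Z_k|\le1$, the function $e^{-t\Lambda^L(\lambda)}q(z)Z_k$ is eventually bounded in modulus by $e^{-t\gamma^L(\cos\theta)/2}$. By (\ref{E2}), this is dominated by a fixed integrable function of $y$.

Every subsequence has a further subsequence along which
$$\frac{k-t\nabla\Lambda^L(\lambda)}{R}\to u\in\R^2,\qquad\frac{t}{R^2}\sum_{|l|\le L}b_l\E Y_{l,\iota}^2\to v_\iota\in(0,\infty).$$
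Fix $y$. As $|k|\le CR^2|\lambda|+CR=o(R^2)$, we have $Z_k=\exp\{\ii\sum_\iota k_\iota y_{\iota,1}/R+o(1)\}$. Further, $E\to0$, and $t\gamma^L(\cos\theta)\to\frac12\sum_\iota v_\iota\|y_\iota\|^2$ because $L/R\to0$. By dominated convergence,
$$R^ne^{k\cdot\lambda-t\Lambda^L(\lambda)}\hat q(k)\to c_0\prod_\iota(2\pi/v_\iota)^{d_\iota/2}e^{-u_\iota^2/(2v_\iota)} .$$
This limit is positive and finite, which proves the lemma. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{exact}.} By Proposition \ref{reduce}(iii), we may assume that $b_{2,k}\asymp b_{1,k}$. Then $\gamma_0,\gamma_1,\gamma_2$ all satisfy (\ref{regular}), and $\gamma_1(\cos\theta)\asymp|\theta|^2V(|\theta|^{-1})$ near zero. Conditions on $\tau$ below refer to the power case.

Let $\Delta(L)=\max_{|v|=1}|S_1^L(v)-S_2^L(v)|$. If $\tau=2$, then $\sum_{|k|\le L}b_{i,k}|k|^4\le CL^2$ and $\sum_{|k|>L}b_{i,k}\le CL^{-2}$. So, for $|\theta|=1/L$, both $\gamma_i(\cos\theta)$ and $\Lambda_i^L(\theta)$ equal $S_i^L(\theta)+O(|\theta|^2)$. For $\tau=2$, (\ref{contact}) is therefore equivalent to
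\begin{equation}\label{critical}
\Delta(L)=O\big(\log L/\sqrt{\log\log L}\big).
\end{equation}

\emph{Necessity.} For $\tau=2$, apply Lemma \ref{tilt} with $\ell=1/L$, $7H^2=\log\log L$, and $U=C\log L$ for a large $C$. This gives (\ref{critical}). An admissible pair occurs in a valid bivariate model, so the case $\tau>2$ is Theorem \ref{rigid}(i). In the Gevrey case, use Theorem \ref{rigid}(ii) with the weight $\zeta x^a/2$. A zero of finite order $N$ must satisfy $a\le(2N-4)/(2N-3)$, that is, $N\ge2+a/(2-2a)$.

\emph{Sufficiency.} By Lemma \ref{large}(a), it is enough to prove (\ref{adm}) for large $t$. Lemma \ref{large}(c) settles the case $\tau<2$. In the other cases, we take $L,W,\omega$ as in that lemma and put $q_i=e^{-t\gamma_i^L}$. By part (b), we must show that
\begin{equation}\label{goal}
\widehat{Wq_0}(k)^2\le C\,\widehat{Wq_1}(k)\,\widehat{Wq_2}(k).
\end{equation}
Define
$$H^2=\log\log t\ \ (\tau=2),\qquad H^2=\log t\ \ (\tau>2),\qquad H^2=t^{a/(2-a)}\ \ (\text{Gevrey}).$$
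In each case $LH/R\to0$ as $t\to\infty$. Let $J=MRH$, with $M$ a constant. For large $t$, we have $\omega(J)\le(n+\tau)H^2$ in the power case, and $\omega(J)=\omega(1)M^aH^2$ in the Gevrey case. We can thus fix $M$ so that, for large $t$,
\begin{equation}\label{J}
10\,C_1R^2\omega(J)\le J^2 ,
\end{equation}
where $C_1$ serves in (\ref{E3}) for all three variograms.

\emph{Step 1.} We show that, for any fixed $C'$,
\begin{equation}\label{gradient}
t\,|\nabla\Lambda_1^L(\lambda)-\nabla\Lambda_2^L(\lambda)|=O(R)\qquad\text{uniformly for }|\lambda|\le C'H/R .
\end{equation}
Note that $L|\lambda|\to0$ in this range. In the power case, $\sum_{|k|\le L}b_{i,k}|k|^4\le CL^2$. By Taylor's formula, the left hand side of (\ref{gradient}) is at most
$$Ct|\lambda|\big(\Delta(L)+L^2|\lambda|^2\big)\le CR\,\frac{H}{V(L)}\big(\Delta(L)+L^2|\lambda|^2\big).$$
For $\tau=2$, this is $O(R)$ by (\ref{critical}). For $\tau>2$, (\ref{contact}) gives $S_1^\infty=S_2^\infty$, so $\Delta(L)\le CL^{2-\tau}$. Both terms in the bracket are then bounded by a negative power of $t$, and (\ref{gradient}) follows.

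In the Gevrey case, let $N=\lceil2+a/(2-2a)\rceil$. By (\ref{contact}), the sums (\ref{moments}) of order less than $N$ vanish. So the left hand side of (\ref{gradient}) is at most $Ct(|\lambda|^{N-1}+e^{-cL^a})$. Here $|\lambda|\le C't^{-(1-a)/(2-a)}$ and $N-1\ge(2-a)/(2-2a)$. The bound is thus $O(t^{1/2})=O(R)$.

\emph{Step 2.} We treat the degrees $|k|\le J$. For all $\lambda$, we have $t\Lambda_0^L(\lambda)\ge tS_0^L(\lambda)\ge cR^2|\lambda|^2$. Hence $t\Lambda_0^L(\lambda)-k\cdot\lambda$ has a minimizer, which satisfies $t\nabla\Lambda_0^L(\lambda)=k$ and $|\lambda|\le CJ/R^2=CMH/R$. By (\ref{gradient}), Lemma \ref{saddle} applies to $\gamma_0,\gamma_1,\gamma_2$ with this same $\lambda$, along any sequence with $t\to\infty$ and $|k|\le J$. Since $2\Lambda_0^L=\Lambda_1^L+\Lambda_2^L$, the exponential factors cancel. So, for large $t$,
$$\hat q_0(k)^2\le C\hat q_1(k)\hat q_2(k),\qquad|k|\le J .$$
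Write $q_0=q'+q''$, where $q'$ is the part of the expansion with degrees at most $J$. For every $k$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{low}
\widehat{Wq'}(k)=\sum_{|l|\le J}\kappa_l\hat q_0(l)\widehat{W\varphi_l}(k)\le C\big(\widehat{Wq_1}(k)\,\widehat{Wq_2}(k)\big)^{1/2}.
\end{equation}

\emph{Step 3.} It remains to bound $Wq''$. Let $\ell=\omega(J)/J$. By (\ref{J}), $L\ell\le CLH/R\to0$. By concavity, $\omega(x)\le\ell x$ for $x\ge J$, and so $\omega(x)\le\omega(J)+\ell x$ for all $x$. Applying (\ref{E3}) with $\ell$ and with $3\ell$, we get
$$\|q_i\|_\omega\le4e^{\omega(J)+C_1R^2\ell^2},\qquad\|q''\|_\omega\le4e^{-2\omega(J)+9C_1R^2\ell^2}.$$
By (\ref{J}), the product of these two bounds is at most $16$. Hence (\ref{moderate}) gives $Wq''\preceq16\,Wq_i$ for $i=1,2$. Together with (\ref{low}), this proves (\ref{goal}). \hfill$\Box$

\medskip
The theorem yields models in closed form. Its proof applies without change to a single sphere $\mathbb{S}^{n}$. There, for $0<\tau<2$, the function $(1-s)^{\tau/2}$ is a variogram with $b_k/\kappa_k$ proportional to $\Gamma(k-\tau/2)/\Gamma(k+n+\tau/2)\asymp k^{-n-\tau}$. Sums of admissible pairs are admissible, by the Schur product theorem. Thus, for $0<\tau_1,\tau_2<2$ and any positive $c_i,A_i,B_i$, the functions
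$$\nu_i(s,r)=c_i+A_i(1-s)^{\tau_1/2}+B_i(1-r)^{\tau_2/2}$$
give a valid model (\ref{model}) for all sufficiently small off-diagonal $\beta_{ij}$. For $\tau_1=\tau_2=2$, in contrast, Theorem \ref{rigid} forces $\beta_{ij}=0$ unless $(A_i,B_i)=(A_j,B_j)$.

\section{Conclusions}

The Mat\'ern model (\ref{model}) is written with $p$ smoothness functions. In an analytic parametrization with connected correlations, it has only one, up to additive constants. This restriction holds in exactly the quasi-analytic classes. In the power and Gevrey scales it weakens to a contact condition at lag zero, which disappears for $\tau<2$. A modeler who wants each variable to decorrelate at its own rate over the hypertorus should therefore use rough smoothness functions, such as those in the last display.

Two questions are left open. Theorem \ref{exact} decides whether a nonzero correlation is possible, but does not give its largest value. Also, for coefficients outside the scale (\ref{regular}), such as lacunary ones, Proposition \ref{reduce}(iii) and Lemma \ref{tilt} give necessary conditions, and we do not know a characterization.

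\begin{thebibliography}{}

\bibitem[Apanasovich et~al.(2012)]{AGS}
Apanasovich, T.~V., Genton, M.~G., and Sun, Y. (2012).
\newblock A valid Mat\'ern class of cross-covariance functions for multivariate random fields with any number of components.
\newblock {\em Journal of the American Statistical Association}, 107:180--193.

\bibitem[Askey(1975)]{Askey}
Askey, R. (1975).
\newblock {\em Orthogonal Polynomials and Special Functions}.
\newblock SIAM, Philadelphia.

\bibitem[Bachoc et~al.(2022)]{BPP}
Bachoc, F., Peron, A.~P., and Porcu, E. (2022).
\newblock Multivariate Gaussian random fields over generalized product spaces involving the hypertorus.
\newblock arXiv:2202.10762.

\bibitem[Bass and Levin(2002)]{BL}
Bass, R.~F. and Levin, D.~A. (2002).
\newblock Transition probabilities for symmetric jump processes.
\newblock {\em Transactions of the American Mathematical Society}, 354:2933--2953.

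\bibitem[Braun et~al.(1990)]{BMT}
Braun, R.~W., Meise, R., and Taylor, B.~A. (1990).
\newblock Ultradifferentiable functions and Fourier analysis.
\newblock {\em Results in Mathematics}, 17:206--237.

\bibitem[Cram\'er(1940)]{Cramer}
Cram\'er, H. (1940).
\newblock On the theory of stationary random processes.
\newblock {\em Annals of Mathematics}, 41:215--230.

\bibitem[Domar(1956)]{Domar}
Domar, Y. (1956).
\newblock Harmonic analysis based on certain commutative Banach algebras.
\newblock {\em Acta Mathematica}, 96:1--66.

\bibitem[D\"orr and Schlather(2021)]{DS}
D\"orr, C. and Schlather, M. (2021).
\newblock Characterization theorems for pseudo-variograms.
\newblock arXiv:2112.02595.

\bibitem[Emery et~al.(2022)]{EPW}
Emery, X., Porcu, E., and White, P. (2022).
\newblock New validity conditions for the multivariate Mat\'ern coregionalization model, with an application to exploration geochemistry.
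\newblock {\em Mathematical Geosciences}, 54:1043--1068.

\bibitem[Gneiting et~al.(2010)]{GKS}
Gneiting, T., Kleiber, W., and Schlather, M. (2010).
\newblock Mat\'ern cross-covariance functions for multivariate random fields.
\newblock {\em Journal of the American Statistical Association}, 105:1167--1177.

\bibitem[Guella et~al.(2016)]{GMP}
Guella, J.~C., Menegatto, V.~A., and Peron, A.~P. (2016).
\newblock An extension of a theorem of Schoenberg to products of spheres.
\newblock {\em Banach Journal of Mathematical Analysis}, 10:671--685.

\bibitem[Ibragimov and Linnik(1971)]{IL}
Ibragimov, I.~A. and Linnik, Yu.~V. (1971).
\newblock {\em Independent and Stationary Sequences of Random Variables}.
\newblock Wolters-Noordhoff, Groningen.

\bibitem[Ma(2003)]{Ma}
Ma, C. (2003).
\newblock Families of spatio-temporal stationary covariance models.
\newblock {\em Journal of Statistical Planning and Inference}, 116:489--501.

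\bibitem[Moreva and Schlather(2019)]{MS}
Moreva, O. and Schlather, M. (2019).
\newblock Bivariate covariance functions of P\'olya type.
\newblock arXiv:1609.06561, version of March 2019.

\bibitem[Nagaev(1969)]{Nagaev}
Nagaev, A.~V. (1969).
\newblock Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I.
\newblock {\em Theory of Probability and its Applications}, 14:51--64.

\bibitem[Rudin(1987)]{Rudin}
Rudin, W. (1987).
\newblock {\em Real and Complex Analysis}, third edition.
\newblock McGraw-Hill, New York.

\bibitem[Stein(2005)]{Stein}
Stein, M.~L. (2005).
\newblock Space-time covariance functions.
\newblock {\em Journal of the American Statistical Association}, 100:310--321.

\bibitem[Szeg\H{o}(1939)]{Szego}
Szeg\H{o}, G. (1939).
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society.

\end{thebibliography}
\end{document}
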